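\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corr}{\textbf{Corollary}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}

\title{\LARGE \bf A Short Proof of Optimality for Distributed Linear Quadratic Control of Chain Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average cost linear quadratic control of a chain of subsystems with block lower triangular dynamics, in which each controller observes its own state and all preceding states. Khorsand, Alam and Gattami gave the optimal controller for chains of two and three vehicles. We give a short proof of their theorems under the same stabilizability and detectability assumptions. It rests on one identity: in the inner product defined by the cost, all admissible trajectories of finite cost have the same product with the proposed one, up to a terminal term. The optimal cost and the optimality of the controller follow by expanding a square. No reduction to linear policies, decomposition of a competing policy, or Riccati difference equation is needed. The proof covers chains of any finite length, nonlinear policies, and disturbances of any distribution that have zero mean and constant finite covariance and are independent across subsystems and time.
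\end{abstract}

\section{INTRODUCTION}

In many interconnected systems, physical influence and information travel in the same direction. A platoon of heavy duty vehicles is an example: each vehicle is affected by those ahead of it and receives their measurements, while the cost couples the whole formation. For chains of two and three vehicles, Khorsand, Alam and Gattami \cite[Theorems 1 and 2]{kag} showed that the optimal distributed controller is assembled from one Riccati equation for each vehicle.

Several routes to results of this kind are known. Ho and Chu \cite{hochu} proved that partially nested linear quadratic Gaussian problems have linear optimal policies. Starting from this fact, \cite{kag} splits the state and input by conditional expectations, derives the dynamics of the parts, solves a finite-horizon problem for each part, and lets the horizon grow. Lamperski and Lessard \cite{ll} treat general graphs with delays. They also start from \cite{hochu}, then partition the noise history, apply dynamic programming, and use the convergence of Riccati recursions. Swigart and Lall \cite{sl10,sl14} use spectral factorization. Shah and Parrilo \cite{sp} optimize over rational stabilizing controllers: they reparametrize the problem, separate the $H_2$ norm by columns, solve the centralized subproblems, and recover the controller from the parameter. The elementary treatments of Afshari and Mahajan \cite{am1,am2} allow nonlinear policies and non-Gaussian noise for star-shaped systems over a finite horizon. They combine conditional independence, splitting by common information, and completion of squares. For leader-follower systems, \cite{luo} decouples forward-backward optimality equations by orthogonal decomposition.

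The aim of this paper is to prove the theorems of \cite{kag} without first dividing the optimization into subproblems. We leave the competing policy intact and compute its inner product with the proposed controller. The information constraint is then needed only to say that the vehicles ahead of vehicle $i$ are independent of its disturbance. The terminal term that remains is linear in the competing state, so a crude estimate removes it and we can work with the algebraic Riccati equations throughout.

The contribution is this proof. The controller is known, as is its representation by modes that are each driven by one disturbance \cite{kag,ll,sp}. Certifying a quadratic team optimum by an orthogonality condition goes back to Radner \cite{radner}, and Davis and Zervos \cite{dz} gave a Lagrange multiplier proof for centralized control. Our identity is an explicit certificate of this type. The only result we take from control theory is the existence of the stabilizing Riccati solution, which is needed to state the theorem.

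Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:chain} states and proves the result for $M$ vehicles, and Section~\ref{sec:small} reads off the two theorems of \cite{kag}.

\textbf{Notation}. Subscripts on signals denote blocks, and $x(0:t)$ stands for $x(0),\dots,x(t)$. As in \cite{kag}, $A[i:j,k:l]$ consists of block rows $i$ to $j$ and block columns $k$ to $l$ of $A=[A_{ij}]$. For a random vector $y$ we write $\|y\|=(\E\,y^Ty)^{1/2}$. A matrix is stable if its spectral radius is less than one.

\section{SYSTEM MODEL AND PROBLEM STATEMENT}\label{sec:problem}

\subsection{System Model}
The chain consists of $M$ subsystems, called vehicles, with
\begin{equation}\label{system}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
where $A$ and $B$ are block lower triangular. The vectors $w_i(t)$, for $1\le i\le M$ and $t\ge0$, are mutually independent with zero mean and covariance $W_i\succeq0$. The model of \cite{kag} is the case in which $A$ is block bidiagonal, $B$ is block diagonal and $w$ is Gaussian.

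\subsection{Performance Criteria}
Let $Q\succeq0$ and $R\succ0$. The cost of the first $N$ steps is
\[
J_N(u)=\E\sum_{t=0}^{N-1}\big(x^T(t)Qx(t)+u^T(t)Ru(t)\big)\in[0,\infty].
\]
For square integrable pairs $\zeta=(x,u)$ and $\zeta'=(x',u')$, put
\[
\langle\zeta,\zeta'\rangle_N=\E\sum_{t=0}^{N-1}\big(x^T(t)Qx'(t)+u^T(t)Ru'(t)\big).
\]
This bilinear form is symmetric and positive semidefinite, and $J_N(u)=\langle\zeta,\zeta\rangle_N$ on trajectories of \eqref{system}.

\subsection{Problem Formulation}
A policy is \emph{admissible} if each $u_i(t)$ is a measurable function of
\[
\mathbb{I}_i^t=\{x_1(0:t),\dots,x_i(0:t)\}.
\]
It need not be linear or stabilizing. The problem is to minimize the long-run average of $J_N(u)/N$ over admissible policies. Since $A$ and $B$ are lower triangular, induction on $t$ gives the following property of every admissible policy:
\begin{equation}\label{causal}
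\begin{gathered}
x_j(t)\text{ and }u_j(t)\text{ are functions of}\\
w_1(0:t-1),\dots,w_j(0:t-1).
\end{gathered}
\end{equation}

\section{$M$-VEHICLE CHAIN}\label{sec:chain}

\subsection{\textbf{Main Result}}
Let $\tilde A_i=A[i:M,i:M]$, and define $\tilde B_i$, $\tilde Q_i$, $\tilde R_i$ in the same way. If $(\tilde A_i,\tilde B_i)$ is stabilizable and $(\tilde Q_i,\tilde A_i)$ is detectable, then the Riccati equation
\begin{equation}\label{riccati}
\begin{split}
\tilde X_i&=\tilde Q_i+\tilde A_i^T\tilde X_i(\tilde A_i-\tilde B_i\tilde L_i),\\
\tilde L_i&=(\tilde R_i+\tilde B_i^T\tilde X_i\tilde B_i)^{-1}\tilde B_i^T\tilde X_i\tilde A_i
\end{split}
\end{equation}
has a unique solution $\tilde X_i\succeq0$, and $\tilde A_i-\tilde B_i\tilde L_i$ is stable \cite{lr}. Extend these matrices to the whole chain by setting
\[
X^i=\begin{bmatrix}0&0\\0&\tilde X_i\end{bmatrix},\quad
L^i=\begin{bmatrix}0&0\\0&\tilde L_i\end{bmatrix},\quad
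F^i=A-BL^i .
\]
By triangularity, $F^i$ preserves the space of vectors whose first $i-1$ blocks vanish, and acts on it as $\tilde A_i-\tilde B_i\tilde L_i$.

\begin{theorem}\label{main}
Assume that, for $i=1,\dots,M$,
\renewcommand{\theenumi}{\roman{enumi}}
\begin{enumerate}
\item $(\tilde A_i,\tilde B_i)$ is stabilizable,
\item $(\tilde Q_i,\tilde A_i)$ is detectable.
\end{enumerate}
Define a controller with states $z^i_j$, $j>i$, initially zero, by
\begin{align}
z^i_i(t)&=x_i(t)-\sum_{k<i}z^k_i(t),\label{c1}\\
z^i_j(t+1)&=\big(F^iz^i(t)\big)_j,\qquad j>i,\label{c2}\\
u^*(t)&=-\sum_{i=1}^M L^iz^i(t),\label{c3}
\end{align}
where $z^i_j=0$ for $j<i$. This controller is admissible and stabilizing, and
\[
\lim_{N\to\infty}\frac{J_N(u^*)}{N}=J^*:=\sum_{i=1}^M\Tr(X^i_{ii}W_i).
\]
Every admissible policy satisfies $\liminf_N J_N(u)/N\ge J^*$. Moreover, if $J_N(u)/N\to J^*$, then
\[
\frac1N\sum_{t=0}^{N-1}\|u(t)-u^*(t)\|^2\to0 .
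\]
\end{theorem}

We first record a bound on the terminal state, obtained by the usual output injection argument.

\begin{lemma}\label{terminal}
If $(Q,A)$ is detectable, there is a constant $c$ such that, for every policy and every $N$,
\[
\|x(N)\|\le c\big(1+\sqrt{J_N(u)}\big).
\]
\end{lemma}
\begin{proof}
Choose $K$ with $A-KQ$ stable. With $g=KQx+Bu+w$, equation \eqref{system} gives
\[
x(N)=\sum_{t=0}^{N-1}(A-KQ)^{N-1-t}g(t).
\]
For $t<N$, both $\|Qx(t)\|^2$ and $\|u(t)\|^2$ are at most a fixed multiple of $J_N(u)$, because $Q\succeq0$ and $R\succ0$. Hence $\|g(t)\|$ is at most a fixed multiple of $1+\sqrt{J_N(u)}$. The norms of the powers of $A-KQ$ are summable, and the triangle inequality finishes the proof.
\end{proof}

\subsection{\textbf{Proof of Optimality}}
We begin with the closed loop. By \eqref{c1} and \eqref{c2}, $z^i(t)$ is a linear function of $\mathbb{I}^t_i$. Only $z^1,\dots,z^i$ enter block $i$ of \eqref{c3}, so $u^*$ is admissible. Let $\zeta^*=(x^*,u^*)$ be its trajectory. Equation \eqref{c1} says that $x^*=\sum_kz^k$, and therefore
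\[
x^*(t+1)=\sum_k F^kz^k(t)+w(t).
\]
Take block $i$ and subtract $z^k_i(t+1)=(F^kz^k(t))_i$ for each $k<i$. What remains is $z^i_i(t+1)=(F^iz^i(t))_i+w_i(t)$. Together with \eqref{c2}, this gives
\begin{equation}\label{modes}
z^i(t+1)=F^iz^i(t)+w^i(t),\qquad z^i(0)=0,
\end{equation}
where $w^i$ is $w$ with all blocks except the $i$th set to zero. The plant and controller states are linear functions of $z^1,\dots,z^M$, so the closed loop is stable. Also, $z^i(t)$ has zero mean, depends only on $w_i(0:t-1)$, and has $\|z^i(t)\|$ bounded in $t$.

From now on $z^i$ always denotes the process \eqref{modes}, and all policies are driven by the same $w$. Put
\[
p(t)=\sum_{i=1}^M X^iz^i(t).
\]

\begin{lemma}\label{identity}
The trajectory $\zeta=(x,u)$ of any admissible policy with $J_N(u)<\infty$ satisfies
\begin{equation}\label{key}
\langle\zeta,\zeta^*\rangle_N=NJ^*-\E\,x^T(N)p(N).
\end{equation}
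\end{lemma}
\begin{proof}
Since $R\succ0$, the inputs $u(0:N-1)$ are square integrable, and hence so are the states $x(0:N)$. Fix $i$ and $t<N$, and omit the argument $t$. The two lines of \eqref{riccati} say that the matrices
\[
Q+A^TX^iF^i-X^i\quad\text{and}\quad B^TX^iF^i-RL^i
\]
vanish on the submatrix $[i:M,i:M]$. The first $i-1$ blocks of $z^i$ are zero, so the expression
\[
x^T(Q+A^TX^iF^i-X^i)z^i+u^T(B^TX^iF^i-RL^i)z^i
\]
involves $x_j$ and $u_j$ only for $j<i$. By \eqref{causal}, these are independent of $z^i$, which has zero mean. The expression therefore has expectation zero, that is,
\begin{multline*}
\E\{x^TQz^i-u^TRL^iz^i\}\\
=\E\,x^TX^iz^i-\E\,(Ax+Bu)^TX^iF^iz^i.
\end{multline*}
Next, $w(t)$ has zero mean and is independent of $(x,u,z^i)$ at time $t$. By \eqref{system} and \eqref{modes},
\begin{multline*}
\E\,x^T(t+1)X^iz^i(t+1)\\
=\E\,(Ax+Bu)^TX^iF^iz^i+\Tr(X^i_{ii}W_i).
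\end{multline*}
Combining the last two equations and summing over $i$ yields
\begin{multline*}
\E\{x^T(t)Qx^*(t)+u^T(t)Ru^*(t)\}\\
=J^*+\E\,x^T(t)p(t)-\E\,x^T(t+1)p(t+1).
\end{multline*}
The sum over $t$ telescopes to \eqref{key}, since $x(0)=0$.
\end{proof}

Applied to $u^*$ itself, Lemma~\ref{identity} gives
\[
J_N(u^*)=NJ^*-\E\,x^{*T}(N)p(N).
\]
The last term is bounded, so $J_N(u^*)/N\to J^*$.

Now let $u$ be admissible with $J_N(u)<\infty$, and put $D_N=\langle\zeta-\zeta^*,\zeta-\zeta^*\rangle_N\ge0$. Expanding this square and using \eqref{key} for $\zeta$ and for $\zeta^*$, we obtain
\[
J_N(u)=NJ^*+D_N-\E\,\big(2x(N)-x^*(N)\big)^Tp(N).
\]
The norms $\|p(N)\|$ and $\|x^*(N)\|$ are bounded, and $(Q,A)=(\tilde Q_1,\tilde A_1)$ is detectable. By the Cauchy--Schwarz inequality and Lemma~\ref{terminal}, there is a constant $C$, independent of $u$ and $N$, such that
\begin{equation}\label{gap}
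|J_N(u)-NJ^*-D_N|\le C\big(1+\sqrt{J_N(u)}\big).
\end{equation}
If $J_N(u)\le NJ^*$, it follows that
\[
J_N(u)\ge NJ^*-C\big(1+\sqrt{NJ^*}\big).
\]
This inequality is trivial when $J_N(u)>NJ^*$, including when $J_N(u)=\infty$. Hence $\liminf_N J_N(u)/N\ge J^*$. Finally, if $J_N(u)/N\to J^*$, then \eqref{gap} gives $D_N/N\to0$, and the last assertion follows from $R\succ0$. This proves Theorem~\ref{main}.

\subsection{\textbf{Discussion}}
The process $p$ is the costate of the optimal trajectory. It violates the centralized optimality equations, but the error due to $w_i$ lies entirely in the blocks of the vehicles ahead of vehicle $i$. Those vehicles cannot correlate their states or inputs with $w_i$, so no admissible policy can profit from the error. This observation replaces both the appeal to \cite{hochu} and the decomposition of the competing policy.

The bilinear form of \eqref{key} is also what makes the infinite horizon easy. Completion of squares with a stationary Riccati solution leaves a terminal term that is quadratic in $x(N)$, and Lemma~\ref{terminal} would bound it only by a multiple of $1+J_N(u)$. The term in \eqref{key} is linear in $x(N)$, so it is negligible beside the cost. No finite-horizon optimum has to be computed.

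The estimates from which \cite{kag} starts appear here as a consequence. The processes $z^1(t),\dots,z^i(t)$ are functions of $\mathbb{I}_i^t$, while the remaining ones have zero mean and are independent of $\mathbb{I}_i^t$. Thus, under the optimal controller,
\[
\E\{x^*(t)\,|\,\mathbb{I}_i^t\}=z^1(t)+\dots+z^i(t).
\]

\section{TWO- AND THREE-VEHICLE CHAINS}\label{sec:small}

For $M=2$ and $M=3$, the assumptions of Theorem~\ref{main} are those of Theorems 1 and 2 of \cite{kag}, and it only remains to rename the controller states. These states start at zero, and $t$ is omitted on right-hand sides.

\begin{corr}[Theorem 1 of \cite{kag}]
Let $M=2$, assume i) and ii), and write $L^1=[L_{ij}]$, $X=\tilde X_1$, $Y=\tilde X_2$ and $B=\mathrm{diag}(B_1,B_2)$. The controller
\begin{align*}
\eta(t+1)&=(A_{22}-B_2L_{22})\eta+(A_{21}-B_2L_{21})x_1,\\
u(t)&=-\begin{bmatrix}L_{12}\\L_{22}-\tilde L_2\end{bmatrix}\eta
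-\begin{bmatrix}L_{11}&0\\L_{21}&\tilde L_2\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}
\end{align*}
is optimal, with cost $\Tr(X_{11}W_1)+\Tr(YW_2)$.
\end{corr}
\begin{proof}
In \eqref{c1}--\eqref{c3}, put $\eta=z^1_2$. Then $z^1=(x_1,\eta)$ and $z^2=(0,x_2-\eta)$.
\end{proof}

\begin{corr}[Theorem 2 of \cite{kag}]
Let $M=3$ and assume i) and ii). The controller
\begin{align*}
\begin{bmatrix}\eta_1(t+1)\\\eta_2(t+1)\end{bmatrix}
&=(A-BL^1)[2:3,1:3]\begin{bmatrix}x_1\\\eta_1\\\eta_2\end{bmatrix},\\
\eta_3(t+1)&=(\tilde A_2-\tilde B_2\tilde L_2)[2:2,1:2]\begin{bmatrix}x_2-\eta_1\\\eta_3\end{bmatrix},\\
u(t)&=-L^1\begin{bmatrix}x_1\\\eta_1\\\eta_2\end{bmatrix}
-\begin{bmatrix}0\\\tilde L_2\begin{bmatrix}x_2-\eta_1\\\eta_3\end{bmatrix}\end{bmatrix}\\
&\quad-\begin{bmatrix}0\\0\\\tilde L_3(x_3-\eta_2-\eta_3)\end{bmatrix}
\end{align*}
is optimal, with cost
\[
\Tr\big((\tilde X_1)_{11}W_1\big)+\Tr\big((\tilde X_2)_{11}W_2\big)+\Tr(\tilde X_3W_3).
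\]
\end{corr}
\begin{proof}
Put $\eta_1=z^1_2$, $\eta_2=z^1_3$ and $\eta_3=z^2_3$. Then $z^1=(x_1,\eta_1,\eta_2)$, $z^2=(0,x_2-\eta_1,\eta_3)$ and $z^3=(0,0,x_3-\eta_2-\eta_3)$.
\end{proof}

In the statement of Theorem 2 in \cite{kag}, the update of $\eta_3$ is printed with $x_2-\eta_2$. This is a misprint: $\eta_2$ estimates $x_3$, and the derivation given there has $x_2-z^1_2=x_2-\eta_1$, as above.

\section{CONCLUSIONS}
The optimality of the distributed chain controller, its cost, and its uniqueness in time-averaged mean square all follow from one telescoping identity and a bound on the terminal state. The argument is the same for every chain length and makes no use of Gaussianity. It relies on exact, undelayed state measurements and on independence between the disturbances of different vehicles. Output feedback, delays and correlated disturbances are not treated here.

\begin{thebibliography}{99}

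\bibitem{am1}
M.~Afshari and A.~Mahajan.
\newblock Optimal local and remote controllers with unreliable uplink channels: An elementary proof.
\newblock arXiv:1911.01473, 2019.

\bibitem{am2}
M.~Afshari and A.~Mahajan.
\newblock Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise.
\newblock arXiv:2004.11856, 2020.

\bibitem{dz}
M.~H.~A. Davis and M.~Zervos.
\newblock A new proof of the discrete-time LQG optimal control theorems.
\newblock {\em IEEE Transactions on Automatic Control}, 40(8), 1995.

\bibitem{hochu}
Y.-C. Ho and K.-C. Chu.
\newblock Team decision theory and information structures in optimal control problems--Part I.
\newblock {\em IEEE Transactions on Automatic Control}, 17(1):15--22, 1972.

\bibitem{kag}
O.~Khorsand, A.~Alam, and A.~Gattami.
\newblock Optimal distributed controller synthesis for chain structures: Applications to vehicle formations.
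\newblock arXiv:1204.1869, 2012.

\bibitem{ll}
A.~Lamperski and L.~Lessard.
\newblock Optimal decentralized state-feedback control with sparsity and delays.
\newblock {\em Automatica}, 58:143--151, 2015.

\bibitem{lr}
P.~Lancaster and L.~Rodman.
\newblock {\em Algebraic Riccati Equations}.
\newblock Oxford University Press, 1995.

\bibitem{luo}
Y.~Luo, W.~Wang, and Q.~Qi.
\newblock Decentralized estimation and control for leader-follower networked systems with asymmetric information structure.
\newblock arXiv:2509.15467, 2025.

\bibitem{radner}
R.~Radner.
\newblock Team decision problems.
\newblock {\em Annals of Mathematical Statistics}, 33(3):857--881, 1962.

\bibitem{sp}
P.~Shah and P.~A. Parrilo.
\newblock $\mathcal{H}_2$-optimal decentralized control over posets: A state-space solution for state-feedback.
\newblock arXiv:1111.1498, 2011.

\bibitem{sl10}
J.~Swigart and S.~Lall.
\newblock Optimal synthesis and explicit state-space solution for a decentralized two-player linear-quadratic regulator.
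\newblock In {\em 49th IEEE Conference on Decision and Control}, pages 132--137, 2010.

\bibitem{sl14}
J.~Swigart and S.~Lall.
\newblock Optimal controller synthesis for decentralized systems over graphs via spectral factorization.
\newblock {\em IEEE Transactions on Automatic Control}, 59(9):2311--2323, 2014.

\end{thebibliography}

\end{document}
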